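\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\col@r}{}
\newcommand{\Exp}{\mathbb{E}}

\title{A Simple Constant-Time Algorithm \\ for Strong Network-Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strong $(d,\ell)$-network-decomposition splits a graph into clusters, each inducing a subgraph of diameter at most $d$, that can be labeled with $\ell$ labels so that adjacent clusters get different labels. Barenboim, Elkin and Gavoille (2015) proved that, for every constant $\epsilon>0$, a randomized distributed algorithm can find a strong $(O(1),n^{\epsilon})$-network-decomposition of an $n$-vertex graph in constant time. In its general form their theorem gives diameter $3^k$ and $O(k\cdot n^{2/k}\log n)$ labels in $O(3^k\cdot k)$ rounds.

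We give a short, self-contained proof of this theorem. Our algorithm grows a random shortest-path forest, gives every tree a random color, and cuts off a branch wherever two trees of one color touch. It then repeats this on the vertices that were cut off. The analysis consists of the triangle inequality and one expectation. The bounds also improve: with high probability we obtain strong diameter $2k-2$ and $O(k\cdot n^{2/k})$ labels in $O(k^2)$ rounds, using messages of $O(\log n)$ bits.
\end{abstract}

\section{Introduction}

\subsection{Network-Decompositions}
We work in the synchronous message-passing model. The network is an undirected graph $G=(V,E)$ on $n\ge 2$ vertices. Every vertex knows $n$ and has a distinct identifier in $\{1,\dots,n\}$. In one round it may send a message to each of its neighbors, and time is measured in rounds. A message is \emph{short} if it has $O(\log n)$ bits.

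The \emph{strong diameter} of a cluster $C\subseteq V$ is the diameter of the subgraph that $C$ induces. Its \emph{weak diameter} is measured in $G$ instead. Two disjoint clusters are \emph{adjacent} if an edge joins them. A \emph{strong $(d,\ell)$-network-decomposition} is a partition of $V$ into clusters of strong diameter at most $d$ that admits a \emph{proper labeling} with at most $\ell$ labels, i.e., one in which adjacent clusters have different labels. All the algorithms of this paper compute the labeling along with the partition.

The notion is due to Awerbuch, Goldberg, Luby and Plotkin \cite{AGLP89}. Their deterministic construction was improved by Panconesi and Srinivasan \cite{PS96}, who brought both parameters and the time down to $2^{O(\sqrt{\log n})}$. With randomization, parameters $(O(\log n),O(\log n))$ can be reached in $O(\log^2 n)$ rounds. Linial and Saks \cite{LS93} showed this for weak diameter, and Elkin and Neiman \cite{EN16} for strong diameter.

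\subsection{Constant-Time Algorithms}
If the number of labels may be a small power of $n$, then a constant number of rounds is enough. Barenboim \cite{B12} obtained constant diameter and $O(n^{1/2+\epsilon})$ labels. Barenboim, Elkin and Gavoille \cite{BEG} reduced the number of labels to $n^{\epsilon}$. Their main theorem (Theorem 3.6 of the arXiv version) states that for $1\le k\le\log n$ one can compute, with high probability, a strong decomposition of diameter $3^k$ together with either
\begin{itemize}
\item a labeling with $O(k\cdot n^{2/k}\log^2 n)$ labels, in $O(3^k\log^* n)$ rounds, or
\item a labeling with $O(k\cdot n^{2/k}\log n)$ labels, in $O(3^k\cdot k)$ rounds.
\end{itemize}
Their algorithm uses short messages and polynomial local computation.

We prove the following statement, which implies both alternatives (Corollary \ref{col:main}).
\begin{quote}
\emph{For every integer $k\ge1$, a strong $(2k-2,\,O(k\cdot n^{2/k}))$-network-decomposition and its labeling can be computed with high probability in $O(k^2)$ rounds, using short messages and polynomial local computation.}
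\end{quote}
The entire proof is in Section \ref{sec:dec}, and it relies on no outside result.

The introduction of \cite{BEG} also states the tradeoff as diameter and time $\exp\{O(\lambda)\}$ with $n^{1/\lambda}$ labels. Section \ref{sec:few} derives this form from the same procedure for every integer $1\le\lambda\le\log n$. Section \ref{sec:app} records the consequence for approximate coloring. We do not reprove the auxiliary results of \cite{BEG} on $H$-partitions of the cluster graph, on deterministic algorithms, or on separated decompositions.

\subsection{Comparison with Previous Techniques}
The algorithm of \cite{BEG} is recursive. Each level samples a dominating set for the high-degree vertices of a supergraph, contracts the resulting stars, and colors the low-degree remainder by a separate algorithm. The proof must control the degrees, sizes and diameters of $k$ nested supergraphs, and must simulate each of them in $G$. The nesting is the source of the factor $3^k$. Our algorithm runs directly on induced subgraphs of $G$. It needs no contraction, no simulation, no coloring subroutine and no concentration bound.

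The closest algorithm to ours is that of Elkin and Neiman \cite{EN16}. It combines the carve-and-repeat scheme of \cite{LS93} with the randomly shifted shortest paths of Blelloch et al.\ \cite{BGK14} and Miller, Peng and Xu \cite{MPX13}. A vertex is clustered in a given phase only if its best center has no close rival. For diameter $2k-2$ this is guaranteed with probability only about $n^{-1/k}$. Each phase yields one label, and the resulting time bound is $O(k^2n^{1/k})$.

The step that we add is to color the centers at random, and to trim a cluster only where it meets a cluster \emph{of its own color}. A vertex can then be lost only if a close rival has the same color as its center. There are $O(n^{1/k})$ close rivals in expectation. So with $O(n^{2/k})$ colors a vertex is \emph{lost} with probability $n^{-1/k}$, and $O(k)$ phases suffice. We never need to bound the number of clusters adjacent to a given cluster. We have not found this combination in the literature.

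The other ingredients are known. Our forest is the clustering of \cite{MPX13} written multiplicatively: for a uniform $r\in\{1,\dots,n\}$, the quantity $\log_q(n/r)$ is a discretized exponential shift. Bounded discrete shifts were used in \cite{LS93} and by Forster, Gr\"osbacher and de Vos \cite{FGV21}. The bound on the number of rivals (Lemma \ref{lem:rivals}) is a version of a lemma from the spanner constructions of Miller et al.\ \cite{MPVX15} and Elkin and Neiman \cite[Lemmas 1 and 2]{EN19}. We prove it by varying one random value at a time, as in the standard analysis of Report Noisy Max \cite{DR14}. Repeated random trials from an oversized palette are used for constant-time coloring in \cite{B12,BEG}.

\subsection{Related Work}
With unbounded messages, another route to constant time is available. One runs independent phases of \cite{LS93} simultaneously to get a weak decomposition. Then, in the spirit of \cite{ABCP96}, one collects each cluster at a single vertex and splits it by sequential ball growing. This route needs two decomposition arguments, and it gives up the short messages of \cite{BEG}. Chang and Ghaffari \cite{CG21} convert weak diameter to strong diameter with short messages, but in polylogarithmic time. Deterministic polylogarithmic time was achieved by Rozho\v{n} and Ghaffari \cite{RG20}. The fact that few shifted clusters come near any one vertex is also exploited by Filtser \cite{F20} for sparse partitions, and by Davies-Peck \cite{D26} for matching and vertex cover.

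\section{Preliminaries}
We write $[m]=\{1,\dots,m\}$, and $\log$ is to base $2$. The subgraph induced by $U\subseteq V$ is $G(U)$. The distance between $u$ and $x$ in a graph $H$ is $\dist_H(u,x)$, and it is infinite if they lie in different components. In a rooted forest, a vertex counts as one of its own ancestors. We fix an arbitrary integer constant $c\ge1$. \emph{With high probability} means with probability at least $1-n^{-c}$, and the $O$-notation may hide a dependence on $c$.

\section{Network Decomposition}\label{sec:dec}

\subsection{Procedure Peel}
Fix an integer $k\ge1$, and let
\[
q=\lfloor n^{1/k}\rfloor+1,\qquad\text{so that}\qquad 1<q\le 2n^{1/k}\quad\text{and}\quad q^k>n .
\]
The algorithm has one subroutine, \emph{Procedure Carve}. Its input is an induced subgraph $H$ of $G$ and a palette size $L\le n^{O(1)}$. It forms disjoint clusters in $H$, each with a color from $[L]$, and \emph{drops} the remaining vertices of $H$. Section \ref{sec:carve} proves that it has three properties.
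\begin{itemize}
\item[(a)] It takes $O(k)$ rounds, with short messages and polynomial local computation.
\item[(b)] Its clusters have strong diameter at most $2k-2$, and adjacent clusters have different colors.
\item[(c)] Each vertex of $H$ is dropped with probability at most $2q/L$.
\end{itemize}
The main algorithm, \emph{Procedure Peel}, reruns it on the dropped vertices with fresh random choices. A second integer parameter $t\ge1$ trades labels for time.

\begin{algorithm}[H]
\caption{Procedure Peel$(G,k,t)$}
\begin{algorithmic}[1]
\STATE $U:=V$; \ $L:=\lceil 2q\cdot n^{1/t}\rceil$
\FOR{$i=1,\dots,(c+1)t$}
\STATE run Carve$(G(U),L)$, and give each of its clusters the label $(i,\text{color of the cluster})$
\STATE $U:=$ the set of dropped vertices, which announce themselves to their neighbors
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For all integers $k,t\ge1$, with high probability Procedure Peel computes a strong network-decomposition of diameter at most $2k-2$, together with a proper labeling that uses at most $5(c+1)\,t\cdot n^{1/k+1/t}$ labels. It takes $O(kt)$ rounds, with short messages and polynomial local computation.
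\end{thm}
\begin{proof}
Since $L\le5n^{1/k+1/t}\le 5n^2$, the number of labels is as stated, and (a) gives the resource bounds. Clusters from different phases have different labels, so (b) gives the diameter bound and shows that the labeling is proper.

By (c), a vertex that enters a phase is dropped with probability at most $n^{-1/t}$, whatever happened earlier. Hence it is dropped in all $(c+1)t$ phases with probability at most $n^{-(c+1)}$. By the union bound, the clusters cover $V$ with probability at least $1-n^{-c}$.
\end{proof}

\begin{col}\label{col:main}
For every integer $k\ge1$, a strong $(2k-2,O(k\cdot n^{2/k}))$-network-decomposition and its labeling can be computed with high probability in $O(k^2)$ rounds, using short messages and polynomial local computation.
\end{col}
\begin{proof}
Take $t=k$.
\end{proof}

Since $2k-2\le3^k$ and $k^2\le 3^k$, this gives both alternatives of the theorem of \cite{BEG} at once. For a constant $\epsilon>0$, taking $k=\lceil 2/\epsilon\rceil$ gives a strong $(O(1),O(n^{\epsilon}))$-network-decomposition in constant time.

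\subsection{Procedure Carve}\label{sec:carve}
Every vertex $u$ of $H$ draws a random \emph{rank} $r(u)\in[n]$. The \emph{offer} of $u$ to a vertex $x$, and the \emph{price} of $x$, are
\[
f_u(x)=r(u)\cdot q^{\dist_H(u,x)}\qquad\text{and}\qquad p(x)=\min_u f_u(x).
\]
Note that $p(x)\le r(x)\le n$. By the triangle inequality,
\begin{equation}\label{eq:tri}
f_u(x)\le q^{j} f_u(y)\qquad\text{whenever }\dist_H(x,y)\le j .
\end{equation}

\begin{algorithm}[H]
\caption{Procedure Carve$(H,L)$}
\begin{algorithmic}[1]
\STATE Every vertex $u$ draws a rank $r(u)\in[n]$ and a color $\varphi(u)\in[L]$, uniformly and independently.
\STATE Every vertex $x$ computes $p(x)$. If $p(x)=r(x)$, then $x$ is a \emph{root}. Otherwise its \emph{parent} is the neighbor $y$ with $p(x)=q\cdot p(y)$ that has the smallest identifier. Each tree takes the color of its root.
\STATE A vertex $y$ is \emph{blocked} if it has a neighbor $z$ in another tree of the same color with $p(z)\le p(y)$.
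\STATE Every vertex with a blocked ancestor is dropped. What remains of each tree, if anything, is a cluster, and it keeps the color of the tree.
\end{algorithmic}
\end{algorithm}

The first two lemmas hold for every outcome of the random choices.

\begin{lem}\label{lem:forest}
Line 2 defines a spanning forest of $H$ of depth at most $k-1$. If $v$ is the root of the tree of $x$, then $f_v(x)=p(x)$.
\end{lem}
\begin{proof}
Suppose that $p(x)<r(x)$. Then the best offer to $x$ comes from some $u\ne x$. Let $y$ follow $x$ on a shortest path to $u$. Then $q\cdot p(y)\le q f_u(y)=p(x)$, and \eqref{eq:tri} gives $p(x)\le q\cdot p(y)$. So $x$ has a parent. Prices strictly decrease from child to parent, so there are no cycles.

If $x$ is at depth $j$ below the root $v$, then $p(x)=q^j r(v)$. Hence $q^j\le n<q^k$, and so $j\le k-1$. Also $f_v(x)\le q^jr(v)=p(x)$, and equality holds because $p(x)$ is the smallest offer.
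\end{proof}

\begin{lem}\label{lem:ab}
Procedure Carve has properties (a) and (b).
\end{lem}
\begin{proof}
(a) Each vertex starts with its rank as its value. In each round it replaces its value by $q$ times the smallest value of a neighbor, if that is smaller. After $j$ rounds it holds the best offer from distance at most $j$. Offers from distance $k$ or more exceed $n$, so after $k-1$ rounds it holds its price. One exchange of prices determines the parents. Each root then sends its identifier and color down its tree. One exchange between neighbors reveals the blocked vertices, and these notify their descendants. All this takes $O(k)$ rounds, and a message holds $O(1)$ integers of size $n^{O(1)}$.

(b) A cluster contains all the ancestors of each of its vertices. So each of its vertices is joined to the root by a path of length at most $k-1$ inside the cluster. If an edge joins two trees of the same color, then an endpoint whose price is at least that of the other is blocked, and hence dropped. So no edge joins two clusters of the same color.
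\end{proof}

It remains to prove (c). Fix a vertex $x$ of $H$. Call $u$ a \emph{rival} if $f_u(x)\le q\cdot p(x)$, and let $R$ be the set of rivals. The set $R$ and the forest depend only on the ranks. By Lemma \ref{lem:forest}, the root of the tree of $x$ belongs to $R$.

\begin{lem}\label{lem:rivals}
$\Exp|R|\le 2q$.
\end{lem}
\begin{proof}
Say that $u$ \emph{wins} if its offer to $x$ is strictly smaller than every other offer. Let $u$ be in the component of $x$ (no other vertex can be a rival), and fix all the ranks except $r(u)$. There is an integer $0\le a\le n$ such that $u$ wins exactly when $r(u)\le a$.

We claim that $u$ is a rival only if $r(u)\le q(a+1)$. This is trivial if $a=n$. Otherwise the rank $a+1$ does not win, so some other vertex offers at most $(a+1)q^{\dist_H(u,x)}$. This bounds $p(x)$ for every value of $r(u)$, and the claim follows.

Thus, given the other ranks, $u$ wins with probability $a/n$ and is a rival with probability at most $q(a+1)/n$. Averaging over the other ranks gives
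\begin{equation}\label{eq:win}
\Pr[u\in R]\le q\cdot\bigl(\Pr[u\text{ wins}]+1/n\bigr).
\end{equation}
Sum this over $u$. There are at most $n$ vertices, and at most one of them wins.
\end{proof}

\begin{lem}\label{lem:drop}
$\Pr[x\text{ is dropped}]\le(\Exp|R|-1)/L$. In particular, property (c) holds.
\end{lem}
\begin{proof}
Let $v$ be the root of the tree of $x$. Suppose that $x$ is dropped. Then it has an ancestor $y$, say $j$ levels above it, that is blocked by a neighbor $z$. The root $u$ of the tree of $z$ satisfies $u\ne v$ and $\varphi(u)=\varphi(v)$. By \eqref{eq:tri} and Lemma \ref{lem:forest},
\[
f_u(x)\;\le\; q^{j+1}f_u(z)\;=\;q^{j+1}p(z)\;\le\; q^{j+1}p(y)\;=\;q\cdot p(x).
\]
So some vertex of $R\setminus\{v\}$ has the same color as $v$. The ranks determine $v$ and $R$, and the colors are independent of the ranks. Given the ranks, this event therefore has probability at most $(|R|-1)/L$. Take expectations, and apply Lemma \ref{lem:rivals} to get (c).
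\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Decompositions with Fewer Labels}\label{sec:few}
The exponent $2/k$ in Corollary \ref{col:main} is easily lowered. Replacing $k$ by $2k$ gives a strong $(4k-2,O(k\cdot n^{1/k}))$-network-decomposition in $O(k^2)$ rounds. Alternatively, taking $t=\lceil\log n\rceil$ in Theorem \ref{thm:main} gives a strong $(2k-2,O(n^{1/k}\log n))$-network-decomposition in $O(k\log n)$ rounds.

To get below $\log n$ labels, we run Procedure Carve with a single color and with $q$ close to $1$. This is essentially the high-radius regime of \cite[Theorem 3]{EN16}. We include the computation because it gives the tradeoff announced in \cite{BEG} for large $\lambda$ as well.

\begin{thm}\label{thm:few}
For every integer $1\le\lambda\le\log n$, a strong $(2^{O(\lambda)},n^{1/\lambda})$-network-decomposition and its labeling can be computed with high probability in $2^{O(\lambda)}$ rounds, using short messages and polynomial local computation.
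\end{thm}
\begin{proof}
If $n^{1/(2\lambda)}\ge20(c+1)\lambda$, apply Theorem \ref{thm:main} with $k=t=4\lambda$. It uses at most $20(c+1)\lambda\cdot n^{1/(2\lambda)}\le n^{1/\lambda}$ labels.

Otherwise $\log n<2\lambda\log(20(c+1)\lambda)=2^{O(\lambda)}$. Set
\[
M=3\cdot2^{(c+1)\lambda},\qquad N=Mn,\qquad q=1+1/M,\qquad k=M\lceil\log N\rceil+1,\qquad L=1,
\]
and let Procedure Carve draw its ranks from $[N]$. Here $k=2^{O(\lambda)}$, and $q^k>N$ because $q^M\ge2$. Lemmas \ref{lem:forest} and \ref{lem:ab} only need that $q>1$ and that $q^k$ exceeds the largest rank, so they still hold. A value $r\cdot q^j$ is now sent as the pair $(r,j)$. Since $\lambda\le\log n$, both $N$ and $k$ are polynomial in $n$. So the pair is a short message, and values can be compared exactly in polynomial time.

The proof of \eqref{eq:win} now gives $1/N$ in place of $1/n$. Hence
\[
\Exp|R|\le q(1+n/N)=(1+1/M)^2\le1+3/M .
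\]
By the first assertion of Lemma \ref{lem:drop}, whose proof is unchanged, a vertex is dropped with probability at most $3/M=2^{-(c+1)\lambda}$.

Let $s=(\log n)/\lambda\ge1$, and run $\lceil s\rceil$ phases of Procedure Peel with this version of Procedure Carve. A vertex remains unclustered with probability at most $2^{-(c+1)\lambda s}=n^{-(c+1)}$, so with high probability none does. The number of labels is $\lceil s\rceil\le s+1\le2^s=n^{1/\lambda}$. The diameter is at most $2k-2=2^{O(\lambda)}$, and the time is $O(ks)=2^{O(\lambda)}$.
\end{proof}

\section{Application to Approximate Coloring}\label{sec:app}
The reduction from minimum coloring to network-decomposition in \cite{B12,BEG} applies without change. It now takes time polynomial in $k$, whereas \cite{BEG} needs $O(3^k\cdot k^2)$ rounds. Let $\chi(G)$ be the chromatic number of $G$.

\begin{thm}
With unbounded messages and unbounded local computation, for every integer $k\ge1$ a proper coloring of $G$ with $O(k\cdot n^{2/k})\cdot\chi(G)$ colors can be computed with high probability in $O(k^2)$ rounds.
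\end{thm}
\begin{proof}
Compute the decomposition of Corollary \ref{col:main}. In $O(k)$ further rounds, the root of each cluster collects the subgraph induced by the cluster, colors it optimally with an initial segment of $[\chi(G)]$, and distributes the result. Every vertex outputs the pair consisting of its color inside the cluster and the label of the cluster. The endpoints of an edge inside a cluster differ in the first entry, and the endpoints of any other edge differ in the second.
\end{proof}

\end{document}
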